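# A Geometric Characterization of the Information Needed for Convex Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how weakly an accurate convex learning algorithm can depend on its training data. Dependence is measured by mutual information and by T-information, which is the Wasserstein dependence under the discrete metric. First, we allow arbitrary origin-symmetric convex sets of hypotheses and gradients in $\mathbb R^d$. At small excess risk $\epsilon$, the least mutual information with $n$ samples is $\Gamma^2/(n\epsilon^2)$ and the least T-information is $\min\{1,\Gamma/(\epsilon\sqrt n)\}$, where $\Gamma$ is a Gaussian width. Both formulas hold up to a factor $O(\log d)$ in $\Gamma$. Second, for geometries with many symmetries, we remove this factor and obtain a formula in terms of volume. These results give the best learning rates that the corresponding generalization bounds can certify for any algorithm.**

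## I. Introduction

A learning algorithm generalizes if its output depends weakly on its input. Russo and Zou [1] and Xu and Raginsky [2] made this principle quantitative through the mutual information $I(S;W)$ between the dataset $S$ and the hypothesis $W$. Since $I(S;W)$ can be infinite, Wang, Diaz, Santos Filho, and Calmon [3] turned to the T-information $\mathsf T(S;W)$ and to Wasserstein distances. They proposed adding noise to reduce the former, and they sought a geometric understanding of the tension between fitting and generalizing.

Noise also raises the risk. The value of these bounds therefore rests on a question they leave open: *how small can the dependence be for an algorithm that still learns, and which geometric feature of the problem decides this?*

In this work, we answer the question for convex Lipschitz losses, with no smoothness assumption. The deciding feature is the Gaussian width $\Gamma$ of the hypothesis set, measured in the best Euclidean structure in which gradients have length at most one. Up to a logarithmic factor in $\Gamma$, optimal algorithms with excess risk $\epsilon$ have

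$$I(S;W)\approx\frac{\Gamma^2}{n\epsilon^2},\qquad \mathsf T(S;W)\approx\min\Big\{1,\frac{\Gamma}{\epsilon\sqrt n}\Big\}.$$

The lower bounds require $\epsilon$ to be below an inverse polynomial in $d$, and a restriction of this type is necessary. For all pairs of $\ell_p$ balls or Schatten balls, among others, we obtain the answer up to universal constants. It follows that the mutual-information bound certifies the rate $\sqrt{\Gamma/n}$ at best, and the T-information bound the rate $\sqrt\Gamma/n^{1/4}$. The main tool for the converse is a van Trees-type inequality with a bounded test statistic. It controls total variation directly, with no logarithmic loss.

The closest earlier lower bound is due to Livni [4], who showed that mutual information must grow with the dimension on the Euclidean ball. Related limitations are known for gradient descent [5], for conditional mutual information [6], and for tracing in $\ell_p$ geometries [7]. Trade-offs between information and sample size in Gaussian and Boolean models appear in [8], [9], and replicable mean estimation in $\ell_2$ and $\ell_\infty$ is treated in [10]. All of these concern particular geometries.

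Upper bounds can be extracted from private optimization, where Gaussian width was used in [11] and general norms were treated in [12]. Both bounds involve the range of a strongly convex regularizer, a factor that ours avoids. Quantities like $\Gamma$ govern unbiased private mean estimation [13], and our volume formula has the form of Naor's bound for random partitions of normed spaces [14]. To our knowledge, matching bounds for convex learning in a general geometry were not known for either information measure.

## II. Problem Statement and Preliminaries

A *geometry* is a pair $(\mathcal W,\mathcal G)$ of origin-symmetric convex bodies in $\mathbb R^d$, scaled so that $\max_{g\in\mathcal G,\,w\in\mathcal W}\langle g,w\rangle=1$. A *loss* is a measurable $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ such that each $\ell(\cdot,z)$ is convex with all subgradients in $\mathcal G$. We normalize $\ell(0,z)=0$, so that $|\ell|\le1$ on $\mathcal W$. The change of coordinates $w\mapsto A^\top w$, $g\mapsto A^{-1}g$ leaves the problem unchanged.

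An algorithm $P_{W|S}$ knows $\ell$ and maps $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ to $W\in\mathcal W$. With $L_\mu$ and $L_S$ the population and empirical risks, let

$$\mathsf{gen}\triangleq\mathbb E[L_\mu(W)-L_S(W)],\qquad \mathsf{opt}\triangleq\mathbb E\big[L_S(W)-\min_{\mathcal W}L_S\big].$$

The excess risk $\mathbb E[L_\mu(W)]-\min_{\mathcal W}L_\mu$ is at most $\mathsf{opt}+\mathsf{gen}$. The algorithm is *$\epsilon$-accurate* if its excess risk is at most $\epsilon$ for every $\mu$.

The T-information is $\mathsf T(S;W)\triangleq\mathsf{TV}(P_{S,W},P_S\otimes P_W)$. By [3, Eq. (14)], by [2], and by Pinsker's inequality,

$$\mathsf{gen}\le2\mathsf T(S;W),\qquad \mathsf{gen}\le\sqrt{2I(S;W)/n},\qquad \mathsf T(S;W)\le\sqrt{I(S;W)/2}.\tag{1}$$

Our goal is to evaluate

$$\mathsf I^*(n,\epsilon)\triangleq\sup_\ell\inf_{P_{W|S}}\sup_\mu I(S;W),\qquad \mathsf T^*(n,\epsilon)\triangleq\sup_\ell\inf_{P_{W|S}}\sup_\mu\mathsf T(S;W),$$

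where the infima run over $\epsilon$-accurate algorithms. We use the erasure bound of [15]: if $Q_i$ is a distribution that depends on $S$ but not on $Z_i$, then

$$I(S;W)\le\sum_{i=1}^n I\big(Z_i;W\mid (Z_j)_{j\ne i}\big)\le\sum_{i=1}^n\mathbb E\big[\mathrm D_{\rm KL}(P_{W|S}\|Q_i)\big].\tag{2}$$

Throughout, $G$ is a standard Gaussian vector, $|\cdot|$ is the Euclidean norm, and $\mathbb B_p$ is the unit $\ell_p$ ball. The norm with unit ball $\mathcal W$ is $\|\cdot\|_{\mathcal W}$, and $h(x)\triangleq\max_{w\in\mathcal W}\langle x,w\rangle$. The letters $c,C$ and the symbol $\asymp$ refer to universal positive constants. The *width* of the geometry is

$$\Gamma\triangleq\min\big\{\mathbb E[h(AG)]:\ A\in\mathbb R^{d\times d},\ \mathcal G\subseteq A\mathbb B_2\big\}.\tag{3}$$

The normalization and John's theorem give $\sqrt{2/\pi}\le\Gamma\le d$.

The *K-convexity constant* $K$ is the least number such that, for all $f:\mathbb R^d\to\mathbb R^d$ and $M_f\triangleq\mathbb E[f(G)G^\top]$,

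$$\mathbb E\|M_fG\|_{\mathcal W}^2\le K^2\,\mathbb E\|f(G)\|_{\mathcal W}^2.\tag{4}$$

Pisier's theorem states that $K\le C\log(2d)$ [16, Ch. 2]. For ellipsoids $K=1$. For $\ell_p$ and Schatten-$p$ balls with $1<p<\infty$, $K$ is bounded in terms of $p$ alone.

Finally, if $V$ has density $u^2$ on a Euclidean space and $u$ lies in the Sobolev space $H^1$, its Fisher information matrix is $J(V)\triangleq4\int\nabla u\nabla u^\top$.

## III. Bounds on the Information of Accurate Algorithms

We first treat an arbitrary geometry and then sharpen the result under symmetry. The last subsection returns to generalization bounds.

### A. Generic Geometry

We begin with an algorithm. It is a noisy subgradient method built on the Gaussian potentials of online learning [17].

**Lemma 1.** *For every geometry, loss, $n$, and $\epsilon>0$, there is an algorithm such that, for all $\mu$,*

$$\mathsf{opt}\le\frac\epsilon2,\qquad I(S;W)\le\frac{8\Gamma^2}{n\epsilon^2}.$$

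*Proof.* See Appendix A. □

The next lemma turns a smooth distribution on $\mathcal W$ into a converse.

**Lemma 2.** *Let $\mu_0$ be a centered, finitely supported distribution on $\frac12\mathcal G\cap\sqrt{2d}\,\mathbb B_2$ with identity covariance. Let $E$ be a subspace, $V$ a random vector in $\mathcal W\cap E$, and $B$ a positive definite operator on $E$ with*

$$J(V)\preceq B^{-3},\qquad B\succeq\frac{\operatorname{tr}B}{2d}\,\mathbf I.$$

*Put $\gamma\triangleq(\operatorname{tr}B)^{3/2}$. If $\epsilon\le c\min\{1,\gamma\}^4d^{-9/2}$, there is a loss for which every $\epsilon$-accurate algorithm satisfies*

$$\sup_\mu\mathsf T(S;W)\ge c\min\Big\{1,\frac{\gamma}{\epsilon\sqrt n}\Big\}.\tag{5}$$

*If also $n\epsilon\ge\gamma\sqrt d$, then*

$$\sup_\mu I(S;W)\ge\sup_\mu\sum_{i=1}^nI(Z_i;W)\ge\frac{c\gamma^2}{n\epsilon^2}.\tag{6}$$

*Proof.* See Appendix B. □

The proof integrates by parts against a prior, as in the van Trees inequality [18] and the score attack [19]. Those arguments use an unbounded statistic, whose mean is not controlled by total variation. We damp the statistic in such a way that a bounded Stein operator appears.

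The optimality conditions of (3) supply both $\mu_0$ and $V$, with $\gamma\asymp\Gamma/K$. This yields our main result.

**Theorem 1.** *In every geometry, if $\epsilon\le cd^{-5}$ and $n\ge8\Gamma/\epsilon^2$, then*

$$\frac{c\,\Gamma^2}{K^2n\epsilon^2}\le\mathsf I^*(n,\epsilon)\le\frac{8\Gamma^2}{n\epsilon^2},$$

$$c\min\Big\{1,\frac{\Gamma}{K\epsilon\sqrt n}\Big\}\le\mathsf T^*(n,\epsilon)\le\min\Big\{1,\frac{2\Gamma}{\epsilon\sqrt n}\Big\}.$$

*Proof.* See Appendix C. □

By (6), the converse also covers the individual-sample information of [20]. T-information is equivalent to replicability up to constants, through correlated sampling [21]. Hence Lemma 1 and the converse also show that, for small $\rho$, the sample size of $\rho$-replicable convex learning is $\Gamma^2/(\epsilon\rho)^2$, up to a factor $O(K^2)$.

Some inverse-polynomial restriction on $\epsilon$ is needed. Take $\mathcal G=\mathbb B_2$, and let $\mathcal W$ be an ellipsoid with one semi-axis equal to $1$ and the others equal to $d^{-1/4}$. Then $\Gamma\asymp d^{1/4}$, yet for $\epsilon\ge2d^{-1/4}$ it suffices to solve a one-dimensional problem. In the most common geometries, however, the restriction can be lifted.

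**Example 1.** Let $\mathcal W=\mathbb B_p$ and $\mathcal G=\mathbb B_q$, with $1\le p\le2$ and $1/p+1/q=1$. Choosing $A=d^{1/2-1/q}\mathbf I$ in (3) gives $\Gamma\le C\sqrt{d\min\{q,\log 2d\}}$. At the end of Appendix B we show that (5) and (6) hold with $\gamma\asymp\sqrt d$ for all $n$ and all $\epsilon\le c$.

### B. Symmetric Geometry

To close the logarithmic gap we need non-Gaussian noise. The next lemma accepts any noise that hides small shifts along $\mathcal G$. It charges the nonlinear part of the loss only to a lower-order term, using the nonnegativity of Bregman divergences as in [22].

**Lemma 3.** *Let $N$ be a centered random vector with $\mathbb E[h(N)]\le1$ and $\mathrm D_{\rm KL}(P_{N+sg}\|P_N)\le\kappa^2s^2$ for all $g\in\mathcal G$ and $0\le s\le s_0$. If $n\epsilon\ge\max\{16d,4/s_0\}$, then for every loss there is an algorithm such that, for all $\mu$,*

$$\mathsf{opt}\le\frac\epsilon2,\qquad I(S;W)\le\frac{16\kappa^2+32d^2\epsilon}{n\epsilon^2}.$$

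*Proof.* See Appendix D. □

Call a geometry *irreducible* if some group of orthogonal maps preserves both bodies and has no nontrivial invariant subspace. For such a geometry define

$$\Gamma_0\triangleq d\cdot\operatorname{vol}(\mathcal W)^{1/d}\cdot\max_{g\in\mathcal G}|g|.$$

We construct both $N$ and $V$ from Dirichlet eigenfunctions. Their Fisher information is controlled by the reverse Faber–Krahn inequality, conjectured in [14] and recently proved by Colbrook and Stepaniants [23].

**Theorem 2.** *In every irreducible geometry, if $\epsilon\le cd^{-5}$ and $n\ge C\Gamma_0/\epsilon^2$, then*

$$\mathsf I^*(n,\epsilon)\asymp\frac{\Gamma_0^2}{n\epsilon^2},\qquad \mathsf T^*(n,\epsilon)\asymp\min\Big\{1,\frac{\Gamma_0}{\epsilon\sqrt n}\Big\}.$$

*Proof.* See Appendix E. □

For $\mathcal W=\mathbb B_p$ and $\mathcal G=\mathbb B_q$ with $1/p+1/q\ge1$, we get

$$\Gamma_0\asymp d^{\,1-1/p+\max\{0,\,1/2-1/q\}}.$$

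The remaining pairs follow by rescaling. For $(p,q)=(1,2)$ we have $\Gamma_0\asymp1$ while $\Gamma\asymp\sqrt{\log 2d}$. Thus the factor $K$ in Theorem 1 cannot be replaced by a constant.

### C. Certifiable Rates

The best excess risks that the two generalization bounds in (1) can certify are

$$\mathsf R_{\mathsf I}(n)\triangleq\sup_\ell\inf_{P_{W|S}}\sup_\mu\Big\{\mathsf{opt}+\sqrt{2I(S;W)/n}\Big\},$$

$$\mathsf R_{\mathsf T}(n)\triangleq\sup_\ell\inf_{P_{W|S}}\sup_\mu\big\{\mathsf{opt}+2\mathsf T(S;W)\big\}.$$

Here the infima run over all algorithms.

**Corollary 1.** *Once $n$ exceeds a fixed polynomial in $d$,*

$$c\sqrt{\frac{\Gamma}{Kn}}\le\mathsf R_{\mathsf I}(n)\le\sqrt{\frac{8\Gamma}{n}},\qquad c\,\frac{\sqrt{\Gamma/K}}{n^{1/4}}\le\mathsf R_{\mathsf T}(n)\le\frac{\sqrt{8\Gamma}}{n^{1/4}}.$$

*For the same $n$, an irreducible geometry has $\mathsf R_{\mathsf I}(n)\asymp\sqrt{\Gamma_0/n}$ and $\mathsf R_{\mathsf T}(n)\asymp\sqrt{\Gamma_0}/n^{1/4}$.*

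*Proof.* For the upper bounds, optimize $\epsilon$ in Lemma 1, or in Lemma 3 with the noise of Appendix E. Conversely, an algorithm whose certificate is at most $\epsilon$ for all $\mu$ is $\epsilon$-accurate. It also has $I(S;W)\le n\epsilon^2/2$ or $\mathsf T(S;W)\le\epsilon/2$, respectively. This contradicts (6) at $\epsilon=c\sqrt{\gamma/n}$, and (5) at $\epsilon=c\sqrt\gamma\,n^{-1/4}$. Take the values of $\gamma$ from Appendices C and E. They lie in $[c/\log 2d,\,Cd]$, so the hypotheses of Lemma 2 hold for polynomially large $n$. □

Whether mutual information can explain convex learning thus depends on the geometry. It certifies the rate $\sqrt{d/n}$ for $(\mathbb B_\infty,\mathbb B_1)$ and the rate $1/\sqrt n$ for $(\mathbb B_1,\mathbb B_2)$, and both are minimax [24]. The T-information bound misses the $n^{-1/2}$ rate in every geometry, however the noise is designed.

Our last example shows where the generic-metric bound of [3] has a real advantage.

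**Example 2.** Let $\mathcal W=\mathcal G=\mathbb B_2$. By Example 1, the argument above applies to all $n$ and $d$:

$$\mathsf R_{\mathsf I}(n)\asymp\min\{1,\,d^{1/4}n^{-1/2}\},\qquad \mathsf R_{\mathsf T}(n)\asymp\min\{1,\,(d/n)^{1/4}\}.$$

Now let $W$ minimize $L_S+\frac\alpha2|\cdot|^2$ over $\mathcal W$, and let $w_\mu$ minimize $L_\mu+\frac\alpha2|\cdot|^2$. Choose subgradients $g(z)$ of $\ell(\cdot,z)$ at $w_\mu$ whose mean certifies the optimality of $w_\mu$. Strong convexity gives the standard estimate $\alpha|W-w_\mu|\le|\frac1n\sum_ig(Z_i)-\mathbb E[g(Z)]|$. Hence, for the Euclidean Wasserstein distance,

$$\mathsf{opt}+\mathbb E\big[\mathbb W(P_W,P_{W|S})\big]\le\frac\alpha2+\frac{2}{\alpha\sqrt n}.$$

With $\alpha=2n^{-1/4}$, [3, Theorem 2] certifies the rate $2n^{-1/4}$. When $C\le n\le cd$, no algorithm reaches this rate through either bound in (1).

## IV. Conclusions

We characterized the least mutual information and the least T-information of accurate convex learning. A Gaussian width gives the answer in every geometry up to a logarithmic factor, and a volume gives it up to constants in irreducible geometries. Three problems remain open: a formula without the logarithm for all geometries, the behavior at moderate accuracy beyond Example 1, and the analogous characterization for the Wasserstein distance under a general norm.

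## Appendix A: Proof of Lemma 1

Choose coordinates in which $A=\mathbf I$ attains (3). Then $\mathcal G\subseteq\mathbb B_2$ and $\mathbb E[h(G)]=\Gamma$, and hence $\max_{\mathcal W}|w|\le2\Gamma$. Put $\sigma=\epsilon/(4\Gamma)$, $m=\lceil2/\sigma^2\rceil$, and

$$\Phi_k(\theta)\triangleq\mathbb E\Big[h\big(\theta+\sigma\sqrt{2-k/m}\;G\big)\Big],\qquad 0\le k\le m.$$

Each $\Phi_k$ is smooth, and $\nabla\Phi_k\in\mathcal W$. Gaussian integration by parts gives $\nabla^2\Phi_k\preceq(2\Gamma/\sigma)\mathbf I$.

Let $g(w,z)$ be the least-norm subgradient of $\ell(\cdot,z)$ at $w$. Starting from $\theta_0=0$, iterate

$$w_k=\nabla\Phi_k(\theta_k),\qquad g_k=\frac1n\sum_{i=1}^ng(w_k,Z_i),\qquad \theta_{k+1}=\theta_k-\frac{g_k}{m}+\frac{\sigma G_k}{\sqrt m},$$

with independent standard Gaussian vectors $G_k$. Output $W=\frac1m\sum_{k<m}w_k$.

Fix $S$ and a minimizer $w^*$ of $L_S$ over $\mathcal W$. Since Gaussian variances add,

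$$\mathbb E[\Phi_{k+1}(\theta_{k+1})\mid\theta_k]=\Phi_k\Big(\theta_k-\frac{g_k}m\Big)\le\Phi_k(\theta_k)-\frac{\langle g_k,w_k\rangle}{m}+\frac{\Gamma}{\sigma m^2}.$$

Moreover, $\Phi_0(0)=\sqrt2\sigma\Gamma$ and

$$\mathbb E[\Phi_m(\theta_m)]\ge\mathbb E\langle\theta_m,w^*\rangle=-\frac1m\sum_{k<m}\mathbb E\langle g_k,w^*\rangle.$$

Summing over $k$ and using convexity,

$$\mathbb E[L_S(W)]-L_S(w^*)\le\frac1m\sum_{k<m}\mathbb E\langle g_k,w_k-w^*\rangle\le\sqrt2\sigma\Gamma+\frac{\Gamma}{\sigma m}\le2\sigma\Gamma=\frac\epsilon2.$$

Let $Q_i$ be the output law when the $i$th term is omitted from every $g_k$. At a given state, the two transitions are Gaussian with covariance $\sigma^2\mathbf I/m$, and their means differ by at most $1/(nm)$. The chain rule and data processing give $\mathrm D_{\rm KL}(P_{W|S}\|Q_i)\le1/(2n^2\sigma^2)$. By (2), $I(S;W)\le1/(2n\sigma^2)=8\Gamma^2/(n\epsilon^2)$.

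## Appendix B: Proof of Lemma 2

*Step 1: the prior.* Put

$$b=\operatorname{tr}B,\qquad t=\frac{25600\,\epsilon}{b},\qquad r=20\sqrt{t\epsilon}=\frac{3200\,\epsilon}{\sqrt b},\qquad \eta=tB^{-2}V.$$

Let $\pi$ be the density of $\eta$ on $E$. Since $\operatorname{tr}J(\eta)=t^{-2}\operatorname{tr}(B^2J(V)B^2)\le b/t^2$, we have

$$r\,\mathbb E|\nabla\log\pi(\eta)|\le\frac b8,\qquad \frac br=\frac{\gamma}{3200\,\epsilon}.\tag{7}$$

Let $\mu_\theta(z)\propto e^{\langle\theta,z\rangle}\mu_0(z)$, and denote its mean by $m_\theta$. The restriction on $\epsilon$ serves only to ensure the following:

- (a) $\eta\in\frac12\mathcal G$ and $h(m_\eta-\eta)\le\epsilon/2$ almost surely.
- (b) $\operatorname{Cov}(\mu_\theta)\preceq2\mathbf I$ whenever $\theta$ is within $1/(12\sqrt d)$ of the support of $\eta$.
- (c) $r\sqrt d\le b$.

To verify these, note that the identity covariance forces $\frac12\mathcal G\supseteq\mathbb B_2$, and hence $\mathcal W\subseteq\frac12\mathbb B_2$. Therefore $|\eta|\le2td^2/b^2\le C\epsilon d^2/\gamma^2$.

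If $y\triangleq\sqrt{2d}\,|\theta|\le1/4$, the density $d\mu_\theta/d\mu_0$ lies in $[e^{-2y},e^{2y}]$. So do the eigenvalues of $\operatorname{Cov}(\mu_\theta)=\nabla m_\theta$, and thus $|m_\theta-\theta|\le C\sqrt d\,|\theta|^2$. Conditions (a)–(c) now follow from $\epsilon\le c\min\{1,\gamma\}^4d^{-9/2}$.

*Step 2: the loss.* Let $\mathcal H$ be the convex hull of the support of $\eta$. For $z$ in the support of $\mu_0$, set

$$\Psi(w)\triangleq\max_{\theta\in\mathcal H}\Big\{\langle\theta,w\rangle-\frac{|B\theta|^2}{2t}\Big\},\qquad \ell(w,z)\triangleq\Psi(w)-\Psi(0)-\langle z,w\rangle.$$

By (a), the subgradients of $\ell(\cdot,z)$ lie in $\mathcal H-z\subseteq\mathcal G$. Let $\hat\eta(w)$ be the maximizer in the definition of $\Psi$. Strong concavity gives

$$\Psi(w)-\langle\eta,w\rangle+\frac{|B\eta|^2}{2t}\ge\frac{|B(\hat\eta(w)-\eta)|^2}{2t},$$

and the left side vanishes at $w=B^2\eta/t=V\in\mathcal W$.

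Draw $\eta\sim\pi$, then $S\sim\mu_\eta^{\otimes n}$, and then $W$ from an $\epsilon$-accurate algorithm. Put $U=B(\hat\eta(W)-\eta)$. By (a),

$$L_{\mu_\eta}(W)-L_{\mu_\eta}(V)\ge\frac{|U|^2}{2t}-\epsilon.$$

Accuracy therefore gives $\mathbb E|U|^2\le4t\epsilon=r^2/100$.

*Step 3: integration by parts.* Define

$$a=\big(1+|U|^2/r^2\big)^{-1/2},\qquad \phi=aU,\qquad D=a\big(\mathbf I-\phi\phi^\top/r^2\big).$$

Then $|\phi|\le r$ and $a^3\mathbf I\preceq D\preceq\mathbf I$. For fixed $W$, the Jacobian of $\phi$ in $\eta$ is $-DB$. Since $a^3\ge1-\frac32|U|^2/r^2$, the quantity $\Delta\triangleq-\operatorname{div}_\eta\phi=\operatorname{tr}(DB)$ satisfies

$$0\le\Delta\le b,\qquad \mathbb E[\Delta]\ge0.985\,b.\tag{8}$$

The score $Y=\nabla_\eta\log\mu_\eta^{\otimes n}(S)$ is the projection of $\sum_i(Z_i-m_\eta)$ onto $E$. Write

$$\xi_i=\langle\phi,Z_i-m_\eta\rangle,\qquad F=\sum_i\xi_i=\langle\phi,Y\rangle,\qquad v=n\,\phi^\top\operatorname{Cov}(\mu_\eta)\phi\le2nr^2.$$

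The density $\pi$ has compact support and an integrable gradient. Integrating in $\eta$ with $(S,W)$ fixed shows that each of the smooth fields $\Xi$ used below satisfies

$$\mathbb E\big[\operatorname{div}_\eta\Xi+\langle\Xi,\,Y+\nabla\log\pi\rangle\big]=0.\tag{9}$$

Let $\mathbb E_\otimes$ denote expectation when, given $\eta$, the variables $S$ and $W$ are independent with their original marginals.

*Step 4: mutual information.* Taking $\Xi=\phi$ in (9) and using (7) and (8) gives $\mathbb E[F]\ge3b/4$.

Put $\lambda=b/(4nr^2)$. If $n\epsilon\ge\gamma\sqrt d$, then $\lambda r\le1/(12\sqrt d)$. The Hessian of the log-Laplace transform of $\mu_0$ at $\theta$ is $\operatorname{Cov}(\mu_\theta)$, so (b) gives $\log\mathbb E_\otimes[e^{\lambda\xi_i}\mid\eta]\le\lambda^2r^2$. By the Donsker–Varadhan inequality,

$$\sum_iI(Z_i;W\mid\eta)\ge\lambda\mathbb E[F]-n\lambda^2r^2\ge\frac{b^2}{8nr^2}.$$

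Together with (7), this proves the second inequality in (6). The first follows from the independence of the samples.

*Step 5: T-information.* Let $\delta=\sup_\mu\mathsf T(S;W)$. We may assume $\delta\le1/20$. The laws underlying $\mathbb E$ and $\mathbb E_\otimes$ are within total variation $\delta$.

Put $\tau=20r\sqrt n$, $x=F/\tau$, and $k(x)=1/(1+x^2)$. We will use $|k'|\le1$, $|k''|\le2$, and $|xk'(x)|\le2(1-k(x))$. Since $1-k(x)\le\min\{1,x^2\}$,

$$\mathbb E[1-k(x)]\le\mathbb E_\otimes[x^2]+\delta\le0.055.\tag{10}$$

Take $\Xi=k(x)\phi$ in (9). Since $\langle\phi,\nabla_\eta F\rangle=-\langle\phi,BDY\rangle-v$, the statistic

$$\mathcal A\triangleq Fk(x)-\frac v\tau k'(x)$$

satisfies

$$\mathbb E[\mathcal A]=\mathbb E[\Delta k(x)]+\frac1\tau\mathbb E\big[k'(x)\langle\phi,BDY\rangle\big]-\mathbb E\big[k(x)\langle\phi,\nabla\log\pi\rangle\big].$$

The first term is at least $0.93\,b$, by (8) and (10). The third is at most $b/8$ in absolute value, by (7).

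For the second term, $DY=a(Y-F\phi/r^2)$ gives $|\langle\phi,BDY\rangle|\le r|BY|+b|F|$. Also $\mathbb E|BY|^2\le2n\operatorname{tr}B^2\le2nb^2$. Its absolute value is therefore at most $\sqrt2\,b/20+2(0.055)b\le0.19\,b$. Altogether,

$$\mathbb E[\mathcal A]\ge0.6\,b.\tag{11}$$

Under $\mathbb E_\otimes$, and given $(\eta,W)$, the $\xi_i$ are i.i.d. and centered, with variance $v/n$ and $|\xi_i|\le3r\sqrt d$. We apply the basic estimate of Stein's method to $f(y)=k(y/\tau)$. Expanding $f$ and $f'$ around $F-\xi_i$ gives, conditionally,

$$\Big|\mathbb E_\otimes\Big[\xi_if(F)-\frac vnf'(F)\Big]\Big|\le\frac32\|f''\|_\infty\,\mathbb E_\otimes|\xi_i|^3\le\frac{18r^3\sqrt d}{\tau^2}.$$

Summing over $i$ and using (c) yields $|\mathbb E_\otimes[\mathcal A]|\le0.05\,b$.

Finally, $|\mathcal A|\le\tau/2+v/\tau\le\tau$. Comparison with (11) gives $2\tau\delta\ge0.55\,b$, so $\delta\ge b/(80r\sqrt n)$. By (7), this is (5).

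*Verification of Example 1.* Rescale the coordinates so that $\frac12\mathcal G\supseteq[-1,1]^d$ and $\mathcal W\supseteq[-\frac1{2d},\frac1{2d}]^d$. Then $h(x)\le\frac12\|x\|_\infty$. Let $\mu_0$ be uniform on $\{\pm1\}^d$. Let $V$ have independent coordinates with the squared-cosine density on $[-\frac1{2d},\frac1{2d}]$.

Then $J(V)$ is a scalar matrix of order $d^2$, and $B=J(V)^{-1/3}$ gives $\gamma\asymp\sqrt d$ and $\|\eta\|_\infty\le C\epsilon$. Here $m_\theta=(\tanh\theta_j)_j$, so (a) and (c) hold for $\epsilon\le c$. Moreover, $\operatorname{Cov}(\mu_\theta)\preceq\mathbf I$ for all $\theta$. Thus (b) holds, and Step 4 needs no condition on $n$.

## Appendix C: Proof of Theorem 1

By (1), the algorithm of Lemma 1 has $\mathsf{gen}\le4\Gamma/(n\epsilon)\le\epsilon/2$. It is therefore $\epsilon$-accurate, and both upper bounds follow.

For the converse we adapt the classical $\ell$-position argument [16]. Choose coordinates in which $A=\mathbf I$ attains (3), and put $M=\mathbb E[\nabla h(G)G^\top]$. This is the Hessian of $x\mapsto\mathbb E[h(x+G)]$ at $0$, so $M\succeq0$. Homogeneity of $h$ gives $\operatorname{tr}M=\Gamma$. Since $\nabla h\in\mathcal W$ almost everywhere, (4) gives $\mathbb E\|MG\|_{\mathcal W}^2\le K^2$.

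*The distribution $\mu_0$.* For symmetric $H$, the function

$$s\mapsto\mathbb E\big[h((\mathbf I+sH)G)\big]\cdot\max_{g\in\mathcal G}\big|(\mathbf I+sH)^{-1}g\big|$$

is minimized at $s=0$. Its right derivative there is thus nonnegative, which means

$$\operatorname{tr}(HM)\ge\Gamma\min\{g^\top Hg:\ g\in\mathcal G,\ |g|=1\}.$$

By separation and Carathéodory's theorem, $M/\Gamma$ is the covariance of a symmetric, finitely supported distribution $\nu_1$ on $\mathcal G$. John's theorem provides another such distribution $\nu_2$, whose covariance $\Sigma_2$ satisfies $g^\top\Sigma_2^{-1}g\le d$ on $\mathcal G$.

Let $Z\sim(\nu_1+\nu_2)/2$, with covariance $\Sigma$, and let $\mu_0$ be the law of $Z/2$. Change coordinates by $g\mapsto2\Sigma^{-1/2}g$ and $w\mapsto\frac12\Sigma^{1/2}w$. Then $\mu_0$ meets the requirements of Lemma 2.

*The vector $V$.* In the new coordinates, $X=\Sigma^{1/2}MG/(2K)$ satisfies $\mathbb E\|X\|_{\mathcal W}^2\le1$. Its covariance $Q$ has the same eigenvalues as

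$$\frac{M\Sigma M}{4K^2}\succeq\frac{M^3}{8K^2\Gamma}.$$

Consequently, $\operatorname{tr}Q^{1/3}\ge\frac12(\Gamma/K)^{2/3}$.

Let $E$ be spanned by the eigenvectors of $Q^{1/3}$ whose eigenvalues are at least $\operatorname{tr}Q^{1/3}/(2d)$. These eigenvalues carry at least half of the trace.

On $E$, put $\rho(x)=\|Q^{1/2}x\|_{\mathcal W}$, and let $\varphi$ be the standard Gaussian density. Jensen's inequality shows that $\int\rho^2\varphi\le1$ and that $\rho(x)\le|x|$. Hence $\chi=\min\{1,(3-\rho)_+\}$ is $1$-Lipschitz. By Markov's inequality, $\int\chi^2\varphi\ge3/4$.

Let $\widetilde G$ have density proportional to $\chi^2\varphi$. Differentiating $\chi\sqrt\varphi$ gives $J(\widetilde G)\preceq\frac43(1+2)^2\mathbf I=12\,\mathbf I$. The vector $V=Q^{1/2}\widetilde G/3$ lies in $\mathcal W\cap E$ and has $J(V)\preceq108\,Q^{-1}$ on $E$.

Thus $B=(Q/108)^{1/3}$, restricted to $E$, is admissible in Lemma 2, with $\gamma\ge\Gamma/(84K)$. Scaling $B$ down preserves admissibility, so we may take $\gamma=\Gamma/(84K)$. Then $\gamma\ge c/\log 2d$, and $\epsilon\le cd^{-5}$ implies the restriction in Lemma 2. Also $n\epsilon\ge8\Gamma/\epsilon\ge\gamma\sqrt d$. The lower bounds follow from (5) and (6).

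## Appendix D: Proof of Lemma 3

Put $\beta=4d/\epsilon$. Draw $X=\epsilon N/4$, and then draw $W\in\mathcal W$ from the density

$$p(w)\propto\exp\big(-\beta[L_S(w)-\langle X,w\rangle]\big).$$

Fix $S$ and a minimizer $w^*$ of $L_S$ over $\mathcal W$. For a convex function $f$ on a convex body, the mean of $f$ under the density proportional to $e^{-\beta f}$ is at most $\min f+d/\beta$ [25]. Hence

$$\mathbb E[L_S(W)]-L_S(w^*)\le\frac d\beta+\mathbb E\langle X,W-w^*\rangle\le\frac\epsilon2.\tag{12}$$

Choose subgradients $g_i$ of $\ell(\cdot,Z_i)$ at $w^*$ with $\sum_i\langle g_i,w-w^*\rangle\ge0$ on $\mathcal W$. The remainders

$$R_i(w)\triangleq\ell(w,Z_i)-\ell(w^*,Z_i)-\langle g_i,w-w^*\rangle$$

satisfy, on $\mathcal W$,

$$0\le R_i\le4,\qquad \frac1n\sum_iR_i(w)\le L_S(w)-L_S(w^*).\tag{13}$$

Let $L_{-i}=L_S-\ell(\cdot,Z_i)/n$, and let $Q_i$ be the output law when $L_{-i}$ replaces $L_S$. With $X'=X-g_i/n$, the actual density can be written as

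$$p\propto\exp\big(-\beta[L_{-i}-\langle X',\cdot\rangle]\big)\,e^{-\beta R_i/n}.$$

Compare the pair $(X',W)$ with the noise and output of the algorithm defining $Q_i$. The two noise laws have divergence at most $16\kappa^2/(n\epsilon)^2$. Given the noise, the output laws have divergence

$$\log\mathbb E_p\big[e^{\beta R_i/n}\big]-\frac\beta n\mathbb E_p[R_i]\le\frac{\beta^2}{n^2}\mathbb E_p[R_i^2]\le\frac{4\beta^2}{n^2}\mathbb E_p[R_i].$$

Here we used $4\beta/n\le1$ and $e^y\le1+y+y^2$ for $y\le1$. The chain rule, data processing, (12), and (13) now give

$$\sum_i\mathrm D_{\rm KL}(P_{W|S}\|Q_i)\le\frac{16\kappa^2}{n\epsilon^2}+\frac{2\beta^2\epsilon}{n}.$$

The lemma follows from (2).

## Appendix E: Proof of Theorem 2

We may take the group to be compact. By irreducibility, every invariant symmetric matrix is scalar.

Let $R_{\mathcal W}$ and $R_{\mathcal G}$ be the circumradii. For an invariant body of circumradius $R$, averaging $xx^\top$ over the orbit of a farthest point gives $R^2\mathbf I/d$. Each of our two bodies therefore contains the ball of radius $R/\sqrt d$. It follows that

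$$1\le R_{\mathcal W}R_{\mathcal G}\le\sqrt d,\qquad c\le\Gamma_0\le Cd.\tag{14}$$

*Eigenfunctions.* Let $\mathcal K$ be $\mathcal W$ or its polar $\mathcal W^\circ=\{h\le1\}$. Let $\lambda(\mathcal K)$ be its first Dirichlet eigenvalue, and let $u$ be the positive eigenfunction with $\int u^2=1$. By uniqueness, $u$ is even and invariant. So $u^2$ is the density of a centered vector $X_{\mathcal K}\in\mathcal K$ with $J(X_{\mathcal K})=(4\lambda(\mathcal K)/d)\mathbf I$.

The theorem of [23] states that $\lambda(A\mathcal K)\le Cd\operatorname{vol}(\mathcal K)^{-2/d}$ for some $A$ of determinant one. We show that $A=\mathbf I$ is optimal (cf. [27]). By polar decomposition, it suffices to show that $f(s)=\lambda(e^{sH}\mathcal K)$ is minimized at $0$ for every symmetric traceless $H$.

By [26], the standard Gaussian measure of $e^{sH'}\mathcal C$ is log-concave in $s$, for any symmetric matrix $H'$ and origin-symmetric convex set $\mathcal C$. Apply this to the increments of a Brownian motion on finer and finer time grids. It follows that the probability of staying in $e^{sH}\mathcal K$ up to a given time is log-concave in $s$. This probability decays in time at exponential rate $f(s)/2$, so $f$ is convex.

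The test function $u(e^{-sH}\cdot)$ gives $f(s)\le f(0)\operatorname{tr}(e^{-2sH})/d=f(0)+O(s^2)$. A convex function with this property is minimized at $0$. Therefore

$$J(X_{\mathcal K})\preceq C\operatorname{vol}(\mathcal K)^{-2/d}\,\mathbf I.\tag{15}$$

*Lower bounds.* The orbit of a farthest point of $\mathcal G$, together with its negative, supports a symmetric finite distribution with covariance $R_{\mathcal G}^2\mathbf I/d$. Scale it by $1/2$ to obtain $\mu_0$, and change coordinates by $g\mapsto2\sqrt d\,g/R_{\mathcal G}$ and $w\mapsto R_{\mathcal G}w/(2\sqrt d)$. Then $\mu_0$ meets the requirements of Lemma 2.

By (15), the image $V$ of $X_{\mathcal W}$ has $J(V)\preceq Cd^3\Gamma_0^{-2}\mathbf I$. We may thus take $E=\mathbb R^d$ and a scalar $B$ with $\gamma=c\Gamma_0$. The remaining hypotheses of Lemma 2 follow from (14).

*Upper bounds.* The Bourgain–Milman inequality [28] states that $(\operatorname{vol}\mathcal W\cdot\operatorname{vol}\mathcal W^\circ)^{1/d}\ge c/d$. With (15), it gives $g^\top J(X_{\mathcal W^\circ})g\le C\Gamma_0^2$ on $\mathcal G$.

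Put $\omega=\mathbb E[h(G)]$, $X=X_{\mathcal W^\circ}+G/\omega$, and $N=X/2$, with $G$ independent of $X_{\mathcal W^\circ}$. Then $\mathbb E[h(N)]\le1$, and $\omega R_{\mathcal G}\le d$ by (14).

For a shift $v$ with $y\triangleq\omega^2|v|^2\le1$, the likelihood ratio is

$$\frac{dP_{X+v}}{dP_X}(X)=\mathbb E\big[e^{\omega\langle G,v\rangle-y/2}\mid X\big].$$

Write the exponential as $1+\omega\langle G,v\rangle$ plus a remainder. The remainder has second moment $e^y-1-y\le y^2$. The conditional mean of the linear term is, up to sign, the score of $X$ in direction $v$. Its second moment is $v^\top J(X)v\le v^\top J(X_{\mathcal W^\circ})v$. Bounding the KL divergence by the $\chi^2$ divergence,

$$\mathrm D_{\rm KL}(P_{X+v}\|P_X)\le2v^\top J(X_{\mathcal W^\circ})v+2y^2.$$

For $v=2sg$ with $s\le s_0\triangleq1/(2d^2)$, we have $y\le1$ and $y^2\le16s^4d^4\le4s^2$. Lemma 3 thus applies with $\kappa=C\Gamma_0$; its condition on $n\epsilon$ follows from (14) and the hypotheses of the theorem.

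Since $d^2\epsilon\le C\Gamma_0^2$, we obtain $I(S;W)\le C\Gamma_0^2/(n\epsilon^2)$. By (1), the algorithm is $\epsilon$-accurate for $n\ge C\Gamma_0/\epsilon^2$, and its T-information is at most $C\Gamma_0/(\epsilon\sqrt n)$.
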